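# Discrete Noise Is Free on a Grid

Claude

*Autonomous unpublished manuscript*

### Reaching the Welch–Berlekamp Bound with Noisy and Byzantine Data

**Abstract.** Sensors at points of $\{1,\dots,N\}$ report the values of an unknown real polynomial of degree $d$. Up to $t$ reports are Byzantine, and every other report is off by an adversarial integer of magnitude at most $\delta$. Without noise, the Welch–Berlekamp algorithm needs $d+2t+1$ reports. We show that any $d+2t+\varepsilon N$ reports suffice, in deterministic polynomial time, even when $\delta$ is polynomial in $N$. The polynomial is recovered with uniform error $O(\delta)$, and exactly up to an additive constant when $\delta=o(N)$. The result extends to grids of any fixed dimension. It rests on a rigidity theorem: a polynomial of degree $d$ with polynomially bounded integer values at *any* $d+\varepsilon N$ points of the grid has bounded degree.

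## 1 Introduction

Daltrophe, Dolev and Lotker [8] proposed to summarize sensor data by a polynomial, computed from a sample that is both noisy and partly Byzantine. One of their models sits between coding theory and approximation theory: the polynomial is real, but the noise comes from a finite set. They handle it by trying every noise vector on a subsample and calling the Welch–Berlekamp (WB) algorithm [20] each time. With $2\delta+1$ noise levels, this can take $(2\delta+1)^{d+2t}$ calls.

We ask what discrete noise costs when the sensors lie on a regular grid. How many more samples are needed than without noise, and can the exponential search be avoided? We show that asymptotically no more samples are needed, and that polynomial time suffices.

### Basic Definitions.

- We write $[N]=\{1,\dots,N\}$. We fix $\varepsilon\in(0,1)$ and integers $C,m\ge1$. Implied constants depend only on fixed parameters, $N$ is sufficiently large, and *polylog* means $(\log N)^{O(1)}$.
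- For a prime $p$, a rational number or polynomial is *$p$-integral* if $p$ divides none of its denominators. Division by a monic integer polynomial takes a $p$-integral polynomial to a $p$-integral quotient and remainder.
- For a finite set $T\subset\mathbb Z$, let $V_T=\prod_{x\in T}(X-x)$.
- Given a constant $\eta>0$, a prime is *large* if it exceeds $\eta N$. For $L\ge\eta N$, distinct $x,x'\in[N]$ are *$L$-neighbors* if $x-x'$ has a prime factor greater than $L$. This prime is unique, and its cofactor has magnitude less than $1/\eta$. The number of pairs of $L$-neighbors in $A\times B$ is $e_L(A,B)$.

### Polynomial Fitting on a Grid.

**Definition 1.1.** The input is a sample $\Omega\subseteq[N]^m$, rational values $(y_x)_{x\in\Omega}$, and integers $d,t,\delta\ge0$. A real polynomial $P$ of total degree at most $d$ *fits* if
$$a_x:=y_x-P(x)\in\mathbb Z\cap[-\delta,\delta]$$
for all but at most $t$ points $x\in\Omega$. The points where this holds are *honest* for $P$. The task is to list all fitting polynomials.

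The sample, the noise and the Byzantine positions are all worst-case. The noise is an exact multiple of a known unit, so rounding of real readings is a different model.

For continuous noise, Arora and Khot [2] gave a polynomial-time algorithm. Kane, Karmalkar and Price [17] reached $O(d^2)$ uniform samples with randomly placed outliers, and Arora et al. [1] reached $\tilde O(d^{2m})$ in $m$ variables. On a grid, quadratic growth is unavoidable even when $t=0$: a polynomial of degree $d$ bounded by $1$ on $[N]$ can reach $\exp(\Omega(d^2/N))$ between the grid points [7].

Discrete noise can be treated by list recovery, with $2\delta+1$ candidate values per point. The Guruswami–Sudan algorithm [14] needs about $\sqrt{(2\delta+1)d|\Omega|}$ honest points, which is impossible once $\delta d\ge|\Omega|$. Recently Brakensiek et al. [5] list decoded Reed–Solomon codes over prime fields up to capacity, and Jeronimo [16] extended this to list recovery in polynomial time for a fixed number of candidates. Those algorithms tolerate more Byzantine points than ours. They do not cover polynomially large $\delta$, and they do not show that the data determine the polynomial.

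The closest work on uniqueness is that of von zur Gathen and Roche [12] and of Cohen, Shpilka and Tal [6], on polynomials with small integer values at *every* point of $[N]$. By [6], the degree is at most $1$ or at least $N-o(N)$ when the values are $O(N^{1.475-\varepsilon})$. For larger polynomial ranges it is bounded or at least $N/3-o(N)$. We borrow their basic tool, the congruence $P(x+p)\equiv P(x)\pmod p$ for primes $p>d$. Byzantine data, however, remove an arbitrary set of points, and then this congruence can fail. Bounds of Bombieri–Pila type [4] allow arbitrary sets of points, but even the version with optimal dependence on the degree [3] is trivial for $d\ge\sqrt N$.

Our contributions are as follows.

- We prove the rigidity theorem for arbitrary subsets of the grid (Theorem 2.3). In particular, the graph of a polynomial of degree $d\ge2$ contains at most $d+o(N)$ points of $[N]^2$, uniformly in $d$.
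- We solve the fitting problem in polynomial time when $m=1$, $\delta\le N^C$ and $|\Omega|\ge d+2t+\varepsilon N$ (Theorem 3.1). On the full grid, the threshold for exact recovery up to a constant is $N=\max(d,4\delta)+2t+o(N)$.
- In any fixed dimension, we solve it when $|\Omega|\ge dN^{m-1}+2t+\varepsilon N^m$ (Theorem 4.1). On the full grid this matches the noise-free bound up to the $\varepsilon$ term.

Rigidity and the algorithm use the same idea. We consider the *largest* prime at which something goes wrong. A form of Sárközy's theorem on shifted primes [19] then shows that the larger primes already carry the missing information.

## 2 Polynomials with Many Small Integer Values

The difference of two fitting polynomials takes small integer values on their common honest points. To study such polynomials we need two lemmas.

**Lemma 2.1 (Gluing).** *Let $T\subset\mathbb Z$ be finite and $u:T\to\mathbb Q$. Suppose that on each residue class modulo $p$, the function $u$ agrees with some $p$-integral polynomial. Then the interpolant of $u$ of degree less than $|T|$ is $p$-integral.*

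*Proof.* Let $T_i$ be the classes and $F_i$ the corresponding polynomials. If $x\not\equiv x'\pmod p$, then $(X-x)-(X-x')$ is a unit in the ring of $p$-integral polynomials. Hence the $V_{T_i}$ are pairwise comaximal in that ring. The Chinese remainder theorem gives a $p$-integral $U$ with $U\equiv F_i\pmod{V_{T_i}}$ for all $i$. The interpolant is $U\bmod V_T$. ∎

**Lemma 2.2 (Counting neighbors).**

*(a) For $\alpha,\eta>0$ there is $c>0$ with the following property. If $h$ is a nonzero multiple of a large prime $p$, the sets $A$ and $A+h$ lie in $[N]$, and $|A|\ge\alpha N$, then $e_p(A,A+h)\ge cN^2/\log N$.*

*(b) For $\beta>0$ there is $\eta>0$ such that any disjoint $A,B\subseteq[N]$ of size at least $\beta N$ satisfy $e_{\eta N}(A,B)\ge\beta^2N^2/\log N$.*

*(c) Fix $\eta$ and $k$. Every point has $O(N/\log N)$ $\eta N$-neighbors. If $\nu(x,x')$ counts common $\eta N$-neighbors, then $\sum_{x\ne x'}\nu(x,x')^k=O(N^{k+2}/\log^{2k}N)$.*

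Lemma 2.2 is proved in the Appendix.

**Theorem 2.3 (Rigidity).** *Let $P\neq0$ be a real polynomial of degree at most $d$, and let $H\le2N^C$. Suppose that $P(x)\in\mathbb Z\cap[-H,H]$ on a set $S\subseteq[N]$ with $|S|\ge d+\varepsilon N$. Then*
$$N^{\deg P}=O(H)\qquad\text{and}\qquad\max_{1\le x\le N}|P(x)|=O(H),$$
*where the maximum is over real $x$. In particular, $\deg P\le C$.*

*Proof.* By Lagrange interpolation, $P$ has rational coefficients and is $q$-integral for every prime $q\ge N$. Take $\eta$ from Lemma 2.2(b) with $\beta=\varepsilon/4$, and put
$$r=3C+1,\qquad \ell=\lceil\log^2N\rceil,\qquad \Lambda=\ell^{r+1}.$$

Call a polynomial *rich* if it has degree at most $2C$ and agrees with $P$ on at least $N/\Lambda$ points of $S$. Two distinct rich polynomials agree on at most $2C$ points. There are fewer than $2\Lambda$ rich polynomials, since $2\Lambda$ of them would cover at least $2N-O(\Lambda^2)$ points.

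Each rich polynomial takes integer values at $2C+1$ points of some interval of polylog length. By Lagrange interpolation, it is therefore $p$-integral for every large prime $p$.

Delete from $S$ the polylog many points at which two rich polynomials agree with $P$, and call the remaining set $S'$. Color each point of $S'$ by the rich polynomial that agrees with $P$ there. If there is none, give the point a color of its own. The theorem will follow from three claims.

**Claim 2.4 (Many neighbors force a common color).** *Fix $c>0$. Let $L\ge\eta N$, and suppose that $P$ is $q$-integral for all primes $q>L$. If $A,B\subseteq S'$ and $e_L(A,B)\ge cN^2/\log N$, then some color occurs in both $A$ and $B$.*

*Proof.* Split $[N]$ into at most $2N/\ell$ intervals of length at most $\ell$. One of them, $I$, has $e_L(A\cap I,B)\ge2rN$. Hence at least $N/\ell$ points of $B$ have $r$ or more $L$-neighbors in $A\cap I$. By pigeonhole, some $r$-element set $R\subseteq A\cap I$ has a set $\Gamma\subseteq B$ of at least $N/\Lambda$ common neighbors. Choose $\Gamma_0\subseteq\Gamma$ with $C+1$ elements and polylog diameter.

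Consider a set $Z$ with $\Gamma_0\subseteq Z\subseteq\Gamma_0\cup R$. The interpolant $F_Z=P\bmod V_Z$ is $q$-integral for all $q>L$. By Lagrange's formula, its denominators also divide the product of the differences of points in $Z$. Each such difference is either polylog, or a prime greater than $L$ times a bounded cofactor. So $M_ZF_Z\in\mathbb Z[X]$ for a positive integer $M_Z$ of polylog size.

Suppose $|Z\cap R|\ge C+1$. The coefficient of $X^{|Z|-1}$ in $F_Z$ is
$$\sum_{z\in Z}\frac{P(z)}{\prod_{z'\in Z\setminus\{z\}}(z-z')}=O\!\left(\frac{N^C}{(\eta N)^{C+1}}\right)=O(1/N).$$
It is an integer multiple of $1/M_Z$, so it vanishes. Thus $F_Z$ does not change when a point of $R$ is removed from $Z$.

Removing points one at a time, we find that $F=F_{\Gamma_0\cup R}$ is the interpolant of $P$ on $2C+1$ points. So $\deg F\le2C$, and $|F|=O(N^{3C})$ on $[N]$. Let $M=M_{\Gamma_0\cup R}$.

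Now let $z\in\Gamma$. For each $x\in R$, some prime $q>L$ divides $z-x$, and
$$M\big(P(z)-F(z)\big)\equiv M\big(P(x)-F(x)\big)=0\pmod q.$$
These $r$ primes are distinct, because $R$ has diameter less than $\ell$. Their product exceeds $(\eta N)^{3C+1}$, while the left side is an integer of magnitude at most $N^{3C}\cdot$polylog. So $F(z)=P(z)$. Hence $F$ is rich, and it is the color of both $R$ and $\Gamma$. ∎

**Claim 2.5 (Descent through the primes).** *$P$ is $p$-integral for every large prime $p$.*

*Proof.* Otherwise, let $p$ be the largest prime for which this fails. For each of the fewer than $1/\eta$ positive multiples $h<N$ of $p$, let
$$A_h=\{x\in S':x+h\in S',\text{ and }x,\ x+h\text{ have different colors}\}.$$

Suppose that $|A_h|\ge\varepsilon\eta N/2$. Assign each color independently at random to one of two sides. For some outcome, at least a quarter of the $x\in A_h$ have the color of $x$ on the first side and the color of $x+h$ on the second. Let $A$ be this set. Then $A$ and $A+h$ share no color. This contradicts Lemma 2.2(a) and Claim 2.4 with $L=p$.

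It follows that $T=S'\setminus\bigcup_hA_h$ has more than $d$ points. Each residue class of $T$ modulo $p$ is monochromatic. So either it is a single point, or $P$ agrees on it with a rich polynomial. In both cases $P$ agrees there with a $p$-integral polynomial. By Lemma 2.1, $P$ is $p$-integral, a contradiction. ∎

**Claim 2.6 (One color dominates).** *$\deg P\le2C$.*

*Proof.* Suppose every color class has at most $|S'|-\beta N$ points. Since $|S'|\ge3\beta N$, the colors can be split into two groups that each cover at least $\beta N$ points. This contradicts Lemma 2.2(b) and Claim 2.4 with $L=\eta N$, which applies by Claim 2.5.

So some class has more than $|S'|-\beta N>\max(d,2C)$ points, and $P$ equals the rich polynomial of that class. ∎

To finish, let $k=\deg P\le2C$. Since $|S|\ge\varepsilon N$, some $k+1$ points of $S$ lie in an interval of bounded length. Interpolating there shows that the leading coefficient of $P$ has bounded denominator, and hence magnitude $\Omega(1)$.

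There are also $k+1$ points of $S$ at mutual distances $\Omega(N)$. Interpolating there shows that the leading coefficient is $O(H/N^k)$, and that $|P|=O(H)$ on $[1,N]$. ∎

**Example 1 (The grid matters).** Let $T_d$ be the Chebyshev polynomial. Then $G=(2\delta+1)T_d$ takes each integer value in $[-2\delta,2\delta]$ at $d$ real points. At each of these $(4\delta+1)d$ points, some integer lies within $\delta$ of both $0$ and $G$. So with sensors at those positions, both polynomials fit the same data, even for $t=0$.

## 3 Reconstruction from Discrete Noise

In this section $m=1$, $\delta\le N^C$ and $|\Omega|\ge d+2t+\varepsilon N$. Set
$$\eta=\varepsilon/12,\qquad s=t+\lfloor\varepsilon N/3\rfloor,\qquad r=\lceil(C+1)/\eta\rceil,$$
so that $|\Omega|>d+2s$. The algorithm gradually learns the noise, using two subroutines.

### Decoding at One Prime.

Given $v\in\mathbb Q^\Omega$, let $Y$ be its interpolant. For a monic $E\in\mathbb Z[X]$ of degree $s$, write
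$$EY\bmod V_\Omega=Q_E+Q'_E,$$
where $Q_E$ collects the terms of degree at most $d+s$.

The procedure $\mathrm{WB}_q(v)$ finds an $E$ for which $Q'_E$ is $q$-integral, and returns the quotient of $Q_E$ by $E$. If there is no such $E$, it returns $0$. The condition on $E$ is a system of linear congruences modulo a power of $q$ of polynomial bit length, so the procedure takes polynomial time. Its purpose is to find the fitting polynomial up to a $q$-integral polynomial.

### Propagating Noise Values.

Suppose we have a threshold $L\ge\eta N$, polynomials $P_q$ for the primes $L<q\le N$, and proposed noise values $b_x$ on a set $R\subseteq\Omega$. Let $z\in\Omega$ have at least $r$ $L$-neighbors in $R$. Each such neighbor $x$, with its prime $q\mid z-x$, gives a congruence
$$b_z\equiv b_x+\big(y_z-P_q(z)\big)-\big(y_x-P_q(x)\big)\pmod q.\tag{1}$$
Each prime accounts for fewer than $1/\eta$ neighbors. So at least $C+1$ distinct primes occur, and their product exceeds $2\delta$.

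To *propagate from $R$* is to give each such $z$ the unique integer in $[-\delta,\delta]$ satisfying its congruences. If there is none, or if some term is not $q$-integral, then $z$ gets no value.

---

**Algorithm 1.** The constants $J$ and $K$ are chosen below. The argument $b$ is a partial function $\Omega\to\mathbb Z\cap[-\delta,\delta]$, empty in the first call.

- **Step 1.** Put $v=y-b$, reading undefined entries of $b$ as $0$. Run the ordinary WB algorithm on $v$ with $s$ errors, and output the result if it fits $y$. Return if the recursion depth is $J$.
- **Step 2.** Compute $P_q=\mathrm{WB}_q(v)$ for each large prime $q\le N$.
- **Step 3.** Try every combination of the following choices.
  1. Choose a large prime $p\le N$, and set $L=p$.
  2. Choose an $r$-element set $R_0\subseteq\Omega$ and integer values in $[-\delta,\delta]$ on it. Propagate from $R_0$ to the set $\Gamma\subseteq\Omega$ of its common $L$-neighbors.
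  3. Identify $\Gamma$, if nonempty, with a subset of $\mathbb Z/\pi\mathbb Z$, where $\pi\in[|\Gamma|,2|\Gamma|]$ is prime. Choose a progression $\{u+iu':1\le i\le\lceil K\log N\rceil\}$ with $u'\ne0$.
  4. Choose a set $R_1$ of points of $\Gamma$ that lie in this progression and have received values. Propagate from $R_1$.

  For each combination, extend $b$ by the values from item 4 wherever $b$ is undefined, and recurse.

---

**Theorem 3.1.** *Let $\delta\le N^C$ and $|\Omega|\ge d+2t+\varepsilon N$. Algorithm 1 lists all fitting polynomials in deterministic polynomial time. Any two of them differ by a polynomial of degree at most $C$ that is $O(\delta)$ on $[1,N]$. If also $|\Omega|>4\delta+1+2t$, they differ by an integer constant.*

*Proof.* Fix a fitting polynomial $P$, with honest set $S$ and noise $a$. Its coefficients are rational, since $|S|>d$.

**Claim 3.2 (Local decoding).** *Let $T\subseteq\Omega$ with $|\Omega\setminus T|\le s$. Suppose that on each residue class of $T$ modulo $q$, the function $v_x-P(x)$ is a constant integer. Then $\mathrm{WB}_q(v)-P$ is $q$-integral.*

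*Proof.* By Lemma 2.1, some $q$-integral $U$ agrees with $v-P$ on $T$. Let $E_0=V_{T_0}$, where $\Omega\setminus T\subseteq T_0\subseteq\Omega$ and $|T_0|=s$. Then
$$E_0Y\equiv E_0P+E_0U\pmod{V_\Omega}.$$
Since $\deg E_0P\le d+s$, the polynomial $Q'_{E_0}$ is $q$-integral. So the procedure finds some $E$.

Multiply the last congruence by $E$, and use $EY\equiv Q_E+Q'_E$. This gives
$$E_0(Q_E-EP)\equiv E_0(EU-Q'_E)\pmod{V_\Omega}.$$
The left side has degree at most $d+2s<|\Omega|$. It is therefore the remainder of the right side, which is $q$-integral. Dividing by $E_0$ shows that $Q_E-EP$ is $q$-integral. So is its quotient by $E$, and this quotient is $\mathrm{WB}_q(v)-P$. ∎

Call $b$ *sound* if $b_x=a_x$ at every $x\in S$ where $b$ is defined. Let $D$ be the set of points of $S$ where $b$ is undefined.

**Claim 3.3 (A useful threshold).** *Suppose $b$ is sound and $|D|>\varepsilon N/3$. Then there is a large prime $p\le N$ such that $P_q-P$ is $q$-integral for all primes $p<q\le N$, and $e_p(D,S)\ge cN^2/\log N$ for a constant $c>0$.*

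*Proof.* Call a large prime *crowded* if more than $\varepsilon N/6$ points of $D$ are congruent, modulo that prime, to another point of $S$. A prime in $(\eta N,2\eta N]$ is crowded, because it has at most $\varepsilon N/6$ residue classes. No prime $q\ge N$ is crowded. Let $p$ be the largest crowded prime.

Let $q>p$. Obtain $T$ from $S$ by deleting the points of $D$ that are congruent modulo $q$ to another point of $S$. Then $|\Omega\setminus T|\le s$. On $T\setminus D$ we have $v=P$, and each point of $T\cap D$ is alone in its class. So Claim 3.2 applies.

Since $p$ is crowded, one of its fewer than $2/\eta$ nonzero multiples $h\in(-N,N)$ has
$$|\{x\in D:x+h\in S\}|\ge\varepsilon\eta N/12.$$
Lemma 2.2(a) gives the bound on $e_p(D,S)$. ∎

For this $p$ and any $q>p$, we have $y_x-P_q(x)=a_x+(P-P_q)(x)$ on $S$, and $P-P_q$ is $q$-integral. So the true noise satisfies (1) whenever $x$ and $z$ are both honest. Consequently, propagation from honest points with correct values gives the correct value to every honest point with at least $r$ neighbors among them.

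**Claim 3.4 (Progress).** *There are constants $K,c'>0$ with the following property. If $b$ is sound and $|D|>\varepsilon N/3$, then some choice in Step 3 keeps $b$ sound and removes at least $c'N$ points from $D$.*

*Proof.* Take $p$ from Claim 3.3, and write $\rho=1/\log N$. For an $r$-element set $R\subseteq D$ and $z\in D\setminus R$, let $f(R,z)$ count the common $p$-neighbors of $R\cup\{z\}$ in $S$. Since $e_p(D,S)\ge c\rho N^2$, convexity gives a constant $c_1>0$ with
$$\sum f(R,z)\ge c_1\rho^{r+1}N^{r+2}.$$
Counting pairs of common neighbors and applying Lemma 2.2(c) gives
$$\sum f(R,z)^2\le\sum f(R,z)+\sum_{x\ne x'}\nu(x,x')^{r+1}=O(\rho^{2r+2}N^{r+3}).$$

Call $(R,z)$ *good* if $f(R,z)\ge c_1\rho^{r+1}N/2$. Good pairs contribute at least half of the first sum. By Cauchy–Schwarz, there are at least $c_2N^{r+1}$ of them, for a constant $c_2>0$.

Let $\Gamma(R)$ be the set of common $p$-neighbors of $R$ in $\Omega$. By Lemma 2.2(c), $\sum_R|\Gamma(R)|=O(\rho^rN^{r+1})$. So for a suitable constant $K_1$, at most $c_2N^r/2$ sets $R$ have $|\Gamma(R)|>K_1\rho^rN$. Hence some $R_0$ has $|\Gamma(R_0)|\le K_1\rho^rN$ and forms a good pair with at least $c_2N/2$ points $z$.

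Choose this $R_0$ with its true noise values. Every point of $\Gamma\cap S$ then receives its correct value. Each of the points $z$ above has at least $c_3\rho|\Gamma|$ neighbors in $\Gamma\cap S$, where $c_3=c_1/(2K_1)$.

Now pick the progression at random. Its length is less than $\pi$, since $|\Gamma|\ge N/\text{polylog}$. Any two of its terms form a uniformly random pair of distinct residues. For each $z$ above, the number of terms that are honest neighbors of $z$ therefore has mean $\mu\ge Kc_3/2$ and variance at most $\mu$.

Take $K=4r/c_3$, so that $\mu\ge2r\ge8$. By Chebyshev's inequality, this number is at least $r$ with probability at least $1/2$. So some progression works for at least $c_2N/4$ points $z$. Let $R_1$ consist of its points in $\Gamma\cap S$. This choice keeps $b$ sound, and the claim holds with $c'=c_2/4$. ∎

*Correctness.* Take $J=\lceil1/c'\rceil$. The empty function is sound. By Claim 3.4, some call of depth at most $J$ has a sound $b$ with $|D|\le\varepsilon N/3$. In that call, $v$ differs from $P$ in at most $s$ places, so Step 1 outputs $P$.

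*Time complexity.* Step 3 has at most
$$N\cdot N^r(2\delta+1)^r\cdot4N^2\cdot2^{\lceil K\log N\rceil}=N^{O(1)}$$
combinations, and the recursion depth is constant. Each call takes polynomial time apart from its recursive calls. Bounded $N$ is handled by exhaustive search.

*Uniqueness.* The difference of two fitting polynomials takes integer values in $[-2\delta,2\delta]$ on at least $|\Omega|-2t\ge d+\varepsilon N$ points, so Theorem 2.3 applies. If $|\Omega|-2t>4\delta+1$, then $\delta<N$, and the difference has degree at most $1$. It cannot be injective on those points, so it is constant. ∎

**Example 2 (Both conditions are needed).** Let $\Omega=[N]$ and $d<N$.

Suppose $N\le d+2t$, and let $G=M\cdot V_{[d]}$ with $M$ arbitrarily large. Report $0$ on $[d]$ and on half of the other points, and report $G$ on the rest. Both $0$ and $G$ fit, so no approximation is possible.

Suppose instead that $d\ge1$ and $N\le4\delta+1+2t$, and let $G=X-2\delta-1$. At each $x\le4\delta+1$, report an integer within $\delta$ of both $0$ and $G(x)$. Split the other points as before. Again both polynomials fit.

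So for $d\ge1$, recovery up to an additive constant has threshold $N=\max(d,4\delta)+2t+o(N)$. The constant itself cannot be recovered in general, since it may be absorbed into the noise.

## 4 Multidimensional Data

Decoding all lines and then combining the answers by a plain vote would lose part of the error budget. We instead follow Kim and Kopparty's noise-free decoder for product sets [18], which finds one coefficient at a time by Forney's generalized minimum distance decoding [9]. Theorems 2.3 and 3.1 supply the distance bound and the decoder on each line.

Write $P=\sum_jP^{(j)}(X_2,\dots,X_m)X_1^j$, and index the lines in direction $X_1$ by $w\in[N]^{m-1}$. Line $w$ contains $n_w$ sample points. Each recursive call below is made with every number of exceptions that its sample-size condition allows.

---

**Algorithm 2** (for $m\ge2$).

- **Step 1.** For $j=d,d-1,\dots,C+1$, do the following.
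  1. On each line $w$, use Algorithm 1 with parameter $\varepsilon/4$ to find the least $t'_w$ such that
  $$\gamma_w:=n_w-2t'_w-j-\varepsilon N/4\ge0$$
  and some polynomial of degree at most $j$ fits the line with $t'_w$ exceptions. Let $c_w$ be its coefficient of $X_1^j$. If there is no such $t'_w$, put $\gamma_w=c_w=0$.
  2. For each $\theta\in\{0\}\cup\{\gamma_w\}_w$, run the algorithm for dimension $m-1$ on $\{(w,c_w):\gamma_w>\theta\}$, with degree $d-j$, zero noise and parameter $\varepsilon/2$.
  3. Select a returned polynomial $G$ with
  $$\mathrm{score}(G):=\sum_{G(w)=c_w}\gamma_w-\sum_{G(w)\ne c_w}\gamma_w>(d-j)N^{m-1},$$
  and subtract $X_1^jG$ from the data. If there is none, stop.
- **Step 2.** Run the algorithm for dimension $m-1$ on each hyperplane $x_1=i$, with degree $d$, noise $\delta$ and parameter $\varepsilon/2$. For each choice of $C+1$ hyperplanes and one answer on each, interpolate in $X_1$ and add back the subtracted terms. Output the result if it fits.

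---

**Theorem 4.1.** *Let $\delta\le N^C$ and $|\Omega|\ge dN^{m-1}+2t+\varepsilon N^m$. All fitting polynomials can be listed in deterministic polynomial time. Any two of them differ by $O(\delta)$ on $[1,N]^m$. There is a constant $c>0$ such that they differ by a constant whenever $\delta\le cN$.*

*Proof.* For the algorithm we use induction on $m$, with Theorem 3.1 as the base case. Fix a fitting polynomial $P$.

**Claim 4.2 (High coefficients).** *Round $j$ of Step 1 selects $P^{(j)}$.*

*Proof.* Assume that the earlier rounds were correct, so that what remains of $P$ has degree at most $j$ in $X_1$. Let line $w$ contain $t_w$ Byzantine points, and put $g_w=n_w-2t_w-j-\varepsilon N/4$. Let $\sigma_w=1$ if $c_w=P^{(j)}(w)$, and $\sigma_w=-1$ otherwise.

We show that $\sigma_w\gamma_w\ge g_w$. If nothing was found on the line, then $g_w<0=\gamma_w$. Otherwise, if $\sigma_w=1$, the inequality follows from $\gamma_w\ge0$ and the minimality of $t'_w$. In the remaining case, the polynomial found differs from the true one by a polynomial of degree $j>C$. Theorem 2.3 then gives $n_w-t_w-t'_w<j+\varepsilon N/4$, which says that $g_w+\gamma_w<0$.

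Summing over the lines, and using $0\le\gamma_w\le N$, we get
$$\int_0^N\sum_{\gamma_w>\theta}\sigma_w\,d\theta=\mathrm{score}(P^{(j)})\ge\sum_wg_w\ge(d-j)N^{m-1}+\tfrac34\varepsilon N^m.$$
So for some $\theta$, the integrand is at least $(d-j)N^{m-2}+\frac34\varepsilon N^{m-1}$. The integrand is the size of the corresponding sample minus twice its number of errors. By induction, $P^{(j)}$ is among the returned polynomials.

Any other $G$ of total degree at most $d-j$ agrees with $P^{(j)}$ on at most $(d-j)N^{m-2}$ points, by the Schwartz–Zippel lemma. Hence
$$\mathrm{score}(G)+\mathrm{score}(P^{(j)})\le2(d-j)N^{m-1},$$
and $G$ is not selected. ∎

*Correctness.* After Step 1, what remains of $P$ has degree at most $C$ in $X_1$. For each hyperplane $x_1=i$, consider its number of sample points minus twice its number of Byzantine points. These $N$ numbers are each at most $N^{m-1}$, and their sum is at least $dN^{m-1}+\varepsilon N^m$. So at least $\varepsilon N/2>C$ of them are at least $dN^{m-2}+\varepsilon N^{m-1}/2$. On those hyperplanes the correct restriction is listed, and Step 2 outputs $P$.

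*Time complexity.* There are polynomially many recursive calls and interpolations. A fitting polynomial is the unique solution of a linear system on its honest points, by Schwartz–Zippel, so its coefficients have polynomial bit length. We may therefore stop if a selected polynomial exceeds this bound.

*Uniqueness.* Let $G$ be the difference of two fitting polynomials. By Claim 4.2 and symmetry (Theorem 3.1 if $m=1$), $G$ has degree at most $C$ in each variable. It takes integer values in $[-2\delta,2\delta]$ on at least $\varepsilon N^m$ points.

At least $\varepsilon N/2$ hyperplanes $x_1=i$ each contain at least $\varepsilon N^{m-1}/2$ of these points. By induction on the dimension, $|G|=O(\delta)$ on each of those hyperplanes, within the cube. Interpolating from $C+1$ of them at mutual distances $\Omega(N)$ gives $|G|=O(\delta)$ on $[1,N]^m$.

Finally, suppose $G$ depends on $X_1$, say. It is nonconstant on all but $O(N^{m-2})$ lines in that direction, and on such a line it takes each value at most $C$ times. Thus
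$$\varepsilon N^m\le C(4\delta+1)N^{m-1}+O(N^{m-1}),$$
which forces $\delta=\Omega(N)$. ∎

The first construction of Example 2, with $G=M\cdot V_{[d]}(X_1)$, shows that no approximation is possible on the full grid when $N^m\le dN^{m-1}+2t$. So Theorem 4.1 is optimal there up to the term $\varepsilon N^m$.

## 5 Conclusions

On a grid, polynomially large discrete noise changes neither the asymptotic number of samples nor the tolerable number of Byzantine sensors. Continuous noise, in contrast, forces quadratically many samples on a line.

The algorithms are not practical. Their exponents depend on $\varepsilon$, $C$ and $m$, and we have not quantified how large $N$ must be. Natural next steps are to find the true size of the $o(N)$ term in the rigidity theorem, and to list decode with large noise when most sensors are Byzantine.

## Appendix: Proof of Lemma 2.2

**(a)** We use the following classical consequence of the circle method. It is the $U^2$ case of [13, Theorem 7.2], in the form given in [10, Theorem 2.2].

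> For every $\tau>0$ there is $W$ with the following property. For all sufficiently large $M$, all $1\le b\le W$ coprime to $W$, and all real $\theta$,
> $$\Big|\sum_{i=1}^M\Big(\frac{\phi(W)}W\Lambda'(Wi+b)-1\Big)e^{2\pi\mathrm i\theta i}\Big|\le\tau M.$$
> Here $\Lambda'(n)=\log n$ for prime $n$, and $\Lambda'(n)=0$ otherwise.

By exchanging the two sets if necessary, assume $h=kp$ with $1\le k<1/\eta$. Take $\tau=\alpha\eta/24$. For some $x_0$, the set $A'=\{j:x_0+kWj\in A\}$ has at least $\alpha\eta N/W$ elements. Its diameter is at most $N/W$.

Put $\lambda(i)=\frac{\phi(W)}W\Lambda'(p+Wi)$. The prime $p$ is coprime to $W$ and lies between $\eta N$ and $N$. Subtracting two instances of the quoted bound gives
$$\Big|\sum_{1\le i\le N/W}(\lambda(i)-1)e^{2\pi\mathrm i\theta i}\Big|\le\frac{3\tau N}W\le\frac{|A'|}8.$$
By Parseval's identity,
$$\sum_{\substack{j,j'\in A'\\ j<j'}}\lambda(j'-j)\ge\binom{|A'|}2-\frac{|A'|^2}8\ge\frac{|A'|^2}4.$$
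Each term is at most $\log2N$, so $\Omega(N^2/\log N)$ terms are nonzero. For such a term, the points $x_0+kWj\in A$ and $x_0+kWj'+h\in A+h$ differ by $k$ times the prime $p+W(j'-j)>p$. ∎

**(b)** We use the counting argument of Gallagher's larger sieve [11]. Shrink $A$ and $B$ to size $n=\lceil\beta N\rceil$. Let $u_p,v_p\in\mathbb Z^p$ count their elements in each residue class modulo $p$. The prime divisors of a nonzero difference have product at most $N$. With Chebyshev's bound, this gives
$$\sum_{p\le n}\|u_p\|^2\log p\le n^2\big(\log N+O(1)\big).$$

The squared distance from $u_p$ to the constant vector with entries $n/p$ is $\xi_p=\|u_p\|^2-n^2/p\ge0$. By Mertens' estimate,
$$\sum_{p\le n}\xi_p\log p\le n^2\big(\log(1/\beta)+O(1)\big).$$
The same holds for the corresponding numbers $\xi'_p$ of $B$. Since $\langle u_p,v_p\rangle\ge n^2/p-(\xi_p+\xi'_p)/2$,
$$\sum_{\eta N<p\le n}\langle u_p,v_p\rangle\log p\ge n^2\big(\log(\beta/\eta)-\log(1/\beta)-O(1)\big),$$
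where the $O(1)$ is absolute. For small $\eta$, the right side is at least $n^2$. The left side is at most $e_{\eta N}(A,B)\log N$. ∎

**(c)** A neighbor of $x$ has the form $x+kq$, with $q\le N$ prime and $0<|k|<1/\eta$. This gives the first bound.

For the second, we use the following sieve bound [15, Theorem 2.3]. If $E=aa'(ab'-a'b)\ne0$, then the number of integers $|j|\le N$ for which $aj+b$ and $a'j+b'$ are both prime is $O\big((|E|/\phi(|E|))^2N/\log^2N\big)$.

A common neighbor of $x$ and $x'$ gives a solution of $kq-k'q'=x'-x$. For each of the boundedly many pairs $(k,k')$, the solutions are parametrized by two such linear forms, with $E$ dividing $kk'(x-x')$. Hence
$$\nu(x,x')=O\Big(\big(h/\phi(h)\big)^2N/\log^2N\Big),\qquad h=|x-x'|.$$
The result follows from the standard estimate $\sum_{h\le N}(h/\phi(h))^{\kappa}=O(N)$, valid for every fixed $\kappa$. ∎

## References

1. V. Arora, A. Bhattacharyya, M. Boban, V. Guruswami, E. Kelman. Outlier robust multivariate polynomial regression. arXiv:2403.09465.
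2. S. Arora, S. Khot. Fitting algebraic curves to noisy data. STOC 2002.
3. G. Binyamini, R. Cluckers, F. Kato. Sharp bounds for the number of rational points on algebraic curves and dimension growth, over global fields. *Proc. London Math. Soc.*, 2025.
4. E. Bombieri, J. Pila. The number of integral points on arcs and ovals. *Duke Math. J.* 59, 1989.
5. J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang, K. Z. Zheng. Algorithmic list decoding of Reed–Solomon codes up to capacity. arXiv:2609.08005.
6. G. Cohen, A. Shpilka, A. Tal. On the degree of univariate polynomials over the integers. *Combinatorica* 37, 2017.
7. D. Coppersmith, T. J. Rivlin. The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.* 23, 1992.
8. H. Daltrophe, S. Dolev, Z. Lotker. Data interpolation: an efficient sampling alternative for big data aggregation. Technical Report 13-01, Ben-Gurion University, 2012.
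9. G. D. Forney. Generalized minimum distance decoding. *IEEE Trans. Inform. Theory* 12, 1966.
10. N. Frantzikinakis, B. Host, B. Kra. The polynomial multidimensional Szemerédi theorem along shifted primes. arXiv:1009.1484.
11. P. X. Gallagher. A larger sieve. *Acta Arith.* 18, 1971.
12. J. von zur Gathen, J. R. Roche. Polynomials with two values. *Combinatorica* 17, 1997.
13. B. Green, T. Tao. Linear equations in primes. *Ann. of Math.* 171, 2010.
14. V. Guruswami, M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inform. Theory* 45, 1999.
15. H. Halberstam, H.-E. Richert. *Sieve Methods.* Academic Press, 1974.
16. F. G. Jeronimo. Algorithmic list decoding at capacity and optimal proximity gaps for Reed–Solomon codes. arXiv:2609.05870.
17. D. Kane, S. Karmalkar, E. Price. Robust polynomial regression up to the information theoretic limit. FOCS 2017.
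18. J. Y. Kim, S. Kopparty. Decoding Reed–Muller codes over product sets. *Theory of Computing* 13, 2017.
19. A. Sárközy. On difference sets of sequences of integers, III. *Acta Math. Acad. Sci. Hungar.* 31, 1978.
20. L. R. Welch, E. R. Berlekamp. Error correction for algebraic block codes. US Patent 4,633,470, 1986.
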